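\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_d}
\newcommand{\cB}{\bar{\mathbb{B}}_d}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cX}{\bar{\mathcal{X}}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\U}{\mathrm{U}_d}
\newcommand{\Q}{\mathbf{Q}_\pm}
\newcommand{\F}{\mathbf{F}_\pm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the regularity of\\ center-outward distribution and quantile functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a density on an open convex subset of $\R^d$, bounded away from zero and infinity on bounded parts of that set. Del Barrio, Gonz\'alez-Sanz and Hallin stated that its center-outward quantile function is a homeomorphism from the punctured unit ball onto the support minus a compact convex null set. Wang and Li recently showed that this is true for $d\le3$ but false for $d\ge4$, where a cone may have to be removed from the ball. We give a short proof of the original statement for $d\le 3$, and of the corrected statement for all $d$. The homeomorphism comes from one comparison of volumes and needs no Monge--Amp\`ere theory. In low dimensions the cone is excluded by two direct estimates, with no blow-up. An example in closed form confirms that the correction is necessary.
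\end{abstract}

\noindent\textit{Keywords:} Optimal transportation; mass balance; multivariate ranks; quantile contours.

\section{Introduction: center-outward quantiles and their regularity}

Ranks and quantiles on the real line are defined through its order, which has no counterpart in $\R^d$. The center-outward approach of \cite{CGHH,HBCM} uses instead a monotone transport from a reference distribution on the open unit ball $\B$. The reference $\U$ is the law of a vector whose length and direction are independent and uniform. Its density is
\[
q(u)=c_d\,|u|^{1-d},\qquad u\in\B\setminus\{0\}.
\]
Let $\PP$ be a probability measure on $\R^d$ with density $p$. By McCann's theorem \cite{Mc}, exactly one convex function $\psi$ on $\B$ satisfies $\psi(0)=0$ and $\nabla\psi\sharp\U=\PP$. The \emph{center-outward quantile function} of $\PP$ is $\Q:=\nabla\psi$. Its \emph{center-outward distribution function} is $\F:=\nabla\varphi$, where $\varphi$ is the Legendre transform of $\psi$.

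Quantile contours are the images under $\Q$ of the spheres centered at the origin, so one wants $\Q$ to be continuous and injective. Caffarelli's theorem \cite{Ca92} and its extensions \cite{CF,JS,FJ} do not cover this situation, because of the singularity of $q$. For densities that are locally bounded away from zero and infinity on all of $\R^d$, Figalli \cite{Fi18} proved that $\Q$ is a homeomorphism from $\B\setminus\{0\}$ onto $\R^d\setminus K$, where $K:=\partial\psi(0)$ is the median set. The main theorem of del Barrio, Gonz\'alez-Sanz and Hallin \cite[Theorem 2.5]{BGH} asserts the same with $\R^d$ replaced by any open convex support $\X$, together with higher regularity for smoother densities. Continuity for nonconvex supports is studied in \cite{BG}.

\emph{As printed, the theorem of \cite{BGH} is false for $d\ge4$.} This was discovered by Wang and Li \cite[Theorem 1.4]{WL}. They prove that $K$ is a single point, that this point can lie on $\partial\X$, and that $\Q$ is a homeomorphism once the outer normal cone at that point is removed from the ball. They also show that the dimension $j$ of the cone satisfies $2j<d-1$, which yields the original statement for $d=2,3$. Theirs is the closest work to ours, and the only correct proof we know of. It relies on a version of Caffarelli's localization theorem \cite{Ca90a} and on a study of the exposed points of contact sets. The bound on $j$ comes from a blow-up argument, which follows a delicate proof of the sharp growth rate of $\psi$ at the origin.

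The purpose of this note is to give a much shorter route. Theorem~\ref{main} establishes both parts of the theorem of \cite{BGH}, under its original hypotheses, for $d\le3$. In higher dimensions it establishes them for every $\PP$ for which they are true, and gives the corrected conclusion for all other $\PP$. We neither use nor recover the growth rate and the general bound on $j$ obtained in \cite{WL}.

The idea is the following. Call a \emph{section} a sublevel set of a potential minus an affine function. Suppose that $\varphi$ has a corner, and take a section $T$ of $\psi$ around the corresponding flat piece. A contracted copy of $T$ is transported into a section $S$ of $\varphi$. A contracted and slightly \emph{translated} copy of $S$ is transported back into a thin slab of $T$. Mass is preserved, so the slab holds a fixed fraction of the volume of $T$, which is absurd. An upper bound on $q$ is needed only on the slab, and this is why the argument locates exactly the obstruction caused by the origin. The argument is symmetric in the two potentials and works up to $\partial\X$. It therefore replaces both the localization theorem and the interior $C^1$ theory.

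Several ingredients are borrowed. Gradient bounds on contracted sections are standard; see, e.g., \cite[Proposition 2.6]{CT}. Mass balance is used in place of the Monge--Amp\`ere equation in \cite{JS,FJ}. Wang and Li \cite[Section 2]{WL} trap the image of a contracted section in a slab to prove uniqueness of the median. What we add is the round trip with a translation (Lemma~\ref{key}) and a direct proof that $K\subset\X$ for $d\le3$ (Lemma~\ref{low}). Other debts are noted where they occur.

Section~2 contains the whole proof of the main result. Section~3 gives the counterexample and shows what remains true at the exceptional ranks.

\section{Regularity on convex supports}

\subsection{The two potentials}

Throughout, $p$ vanishes outside an open convex set $\X\subseteq\R^d$, which may be unbounded, and satisfies the hypothesis of \cite{BGH}.

\medskip
\noindent\textbf{Assumption A.} On each bounded subset of $\X$, the density $p$ lies between two positive constants.
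\medskip

We write $\ell_d$ for Lebesgue measure. The notation $a\lesssim b$ means $a\le Cb$, with $C$ independent of the small parameter in use. The outer normal cone at $x\in\cX$ is
\[
N_x:=\{\nu:\ \ip{\nu}{y-x}\le0\ \text{ for all }y\in\X\}.
\]
It equals $\{0\}$ if and only if $x\in\X$.

Extend $\psi$ to $\cB$ by lower semicontinuity, and by $+\infty$ outside $\cB$. Then $\varphi:=\psi^*$ is finite on $\R^d$, and
\[
D(x,u):=\varphi(x)+\psi(u)-\ip{x}{u}\ge0 .
\]
We say that $x$ and $u$ are \emph{paired} if $D(x,u)=0$. This is equivalent to $u\in\partial\varphi(x)$, and to $x\in\partial\psi(u)$. In particular, $K=\partial\psi(0)=\{\varphi=0\}$ is nonempty, compact and convex.

We use the following textbook facts \cite[Sections 23--25]{Ro}. At an interior point of its domain, a convex function has a nonempty compact subdifferential, which is the closed convex hull of the limits of nearby gradients. Its derivative in a direction $n$ is the maximum of $\ip{n}{\cdot}$ over the subdifferential. It is differentiable when the subdifferential is a single point, and its gradient is continuous where it exists. Since $\nabla\psi\in\X$ almost everywhere, these facts give
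\begin{equation}\label{range}
\partial\psi(\B)\subseteq\cX,\qquad \partial\varphi(\R^d)\subseteq\cB .
\end{equation}
For $u\in\B$ we have $D(x,u)\ge\varepsilon|x|-C$ with some $\varepsilon>0$, because $\psi$ is bounded near $u$. Hence the sets $\{D(\cdot,u)\le h\}$ are compact, and they decrease to $\partial\psi(u)$ as $h\downarrow0$. Likewise, for $x\in\R^d$, the compact sets $\{D(x,\cdot)\le h\}$ decrease to $\partial\varphi(x)$.

If $u$ has law $\U$, then $x=\nabla\psi(u)$ has law $\PP$. Both laws have densities, so almost surely each of $x,u$ is the only point paired with the other. This gives the \emph{mass balance}
\begin{equation}\label{mass}
\U(E)=\PP(\partial\psi(E)),\qquad \PP(E)=\U(\partial\varphi(E))
\end{equation}
for all $\sigma$-compact sets $E$. Finally,
\begin{equation}\label{normal}
D(x,u+\nu)\le D(x,u)\qquad\text{if } x\in\cX,\ \nu\in N_x\text{ and } u,\,u+\nu\in\B .
\end{equation}
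Indeed, any $y\in\partial\psi(u+\nu)$ lies in $\cX$, so $\psi(u+\nu)-\psi(u)\le\ip{y}{\nu}\le\ip{x}{\nu}$.

\subsection{A comparison of volumes}

The two lemmas of this subsection also hold, with the same proofs, when $(\varphi,\PP,p,\X)$ and $(\psi,\U,q,\B)$ are exchanged. The first one uses only convexity.

\begin{Lemma}\label{incl}
Let $x_0$ be paired with $u_0$, and let $D(y,u_0)+D(z,u_0)\le2h$. If $u$ is paired with $x:=(2x_0+y+z)/4$, then
\[
D(x_0,u)\le h\qquad\text{and}\qquad|\ip{u-u_0}{z-x_0}|\le4h .
\]
\end{Lemma}

\begin{proof}
The convex function $D(\cdot,u_0)$ is nonnegative, vanishes at $x_0$, and has $u-u_0$ as a subgradient at $x$. It is at most $h$ at the three points
\[
\frac{y+z}2,\qquad\frac{x_0+y+2z}4,\qquad\frac{3x_0+y}4 .
\]
These are the points $x+\xi$ for $\xi=x-x_0$ and $\xi=\pm(z-x_0)/4$. Hence $\ip{u-u_0}{\xi}\le h$ for these three vectors. It remains to note that $\ip{u-u_0}{x-x_0}=D(x_0,u)+D(x,u_0)$.
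\end{proof}

\begin{Lemma}\label{key}
Let $x_0\in\cX$ be interior to the domain of $\varphi$, let $x_0+n\in\X$, and let $\Phi$ be the set of maximizers of $\ip{n}{\cdot}$ over $\partial\varphi(x_0)$. Let $u_0\in\Phi$ and $u_1\in\partial\varphi(x_0)$ be such that $\bar u:=(u_0+u_1)/2$ is interior to the domain of $\psi$. If $p$ is bounded near $\partial\psi(\bar u)$ and $q$ is bounded near $\Phi$, then $u_1\in\Phi$.
\end{Lemma}

\begin{proof}
Suppose that $\ip{n}{u_1}<\ip{n}{u_0}$. For small $t>0$, put $z:=x_0+tn$ and $h:=D(z,u_0)+t^2$. Since $u_0\in\Phi$,
\[
D(z,u_0)=\varphi(x_0+tn)-\varphi(x_0)-t\ip{n}{u_0}=o(t),
\]
so $h/t\to0$. Consider the convex sets
\begin{gather*}
T:=\{u\in\B: D(x_0,u)\le h\},\qquad S:=\{x\in\X: D(x,\bar u)\le h/2\},\\
T':=\{u\in T: |\ip{n}{u-u_0}|\le4h/t\}.
\end{gather*}
They stay bounded as $t\to0$. By compactness, $S$ eventually lies in any given neighborhood of $\partial\psi(\bar u)$, and $T'$ in any given neighborhood of $\Phi$. Thus $\PP(S)\lesssim\ell_d(S)$ and $\U(T')\lesssim\ell_d(T')$. Recall also that each density is bounded below on bounded subsets of its open convex support.

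Apply the exchanged form of Lemma~\ref{incl} to the pair $(\bar u,x_0)$, with $\bar u$ itself as one of the two auxiliary points. It shows that $D(\cdot,\bar u)\le h/2$ at every point paired with a point of $(3\bar u+T)/4\subseteq\B$. By \eqref{mass},
\begin{equation}\label{there}
\ell_d(T)\lesssim\U\Big(\frac{3\bar u+T}4\Big)\le\PP(S)\lesssim\ell_d(S).
\end{equation}

As $\psi$ is affine on $\partial\varphi(x_0)$, we have $D(\cdot,u_0)+D(\cdot,u_1)=2D(\cdot,\bar u)$. So $D(\cdot,u_0)\le h$ on $S$. By Lemma~\ref{incl} for the pair $(x_0,u_0)$, every point of $\B$ paired with a point of $(2x_0+S+z)/4\subseteq\X$ belongs to $T'$. Hence
\begin{equation}\label{back}
\ell_d(S)\lesssim\PP\Big(\frac{2x_0+S+z}4\Big)\le\U(T')\lesssim\ell_d(T').
\end{equation}

The convex function $D(x_0,\cdot)$ is finite on $\B$ and vanishes at $u_0,u_1\in\cB$. Therefore $T$ has positive volume and its closure contains $u_0$ and $u_1$. Any hyperplane orthogonal to $n$ is at distance at least $\ip{n}{u_0-u_1}/(2|n|)$ from one of these two points. The cone joining that point to the slice of $T$ by the hyperplane lies in $\bar T$, so the slice has area $\lesssim\ell_d(T)$. Integrating over the slices gives $\ell_d(T')\lesssim(h/t)\,\ell_d(T)$. With \eqref{there} and \eqref{back}, this yields $1\lesssim h/t$, a contradiction.
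\end{proof}

\subsection{Main result}

We first read off the subdifferentials of both potentials from Lemma~\ref{key}.

\begin{Proposition}\label{sub}
Under Assumption A, the following hold.
\begin{itemize}
\item[(a)] If $x\in K$, then $\partial\varphi(x)=N_x\cap\cB$.
\item[(b)] If $x\in\cX\setminus K$, then $\varphi$ is differentiable at $x$, and $\nabla\varphi(x)\in\B$ if and only if $x\in\X$.
\item[(c)] If $u\in\B$, then $\partial\psi(u)$ is a single point or a subset of $K$.
\end{itemize}
\end{Proposition}

\begin{proof}
Let $x\in\cX$ and $x+n\in\X$, and let $\Phi$ be the set of maximizers of $\ip{n}{\cdot}$ over $\partial\varphi(x)$. The midpoint of two distinct points of $\cB$ lies in $\B$, and $p$ is bounded on bounded sets. So Lemma~\ref{key} says that
\begin{equation}\label{alt}
0\in\Phi\qquad\text{or}\qquad\Phi=\partial\varphi(x).
\end{equation}

(a) Here $0\in\partial\varphi(x)$, so $0\in\Phi$ in both cases. Thus $\ip{n}{\cdot}\le0$ on $\partial\varphi(x)$ for all $n\in\X-x$, which means that $\partial\varphi(x)\subseteq N_x$. Conversely, \eqref{normal} with $u=0$ shows that the closed set $\partial\varphi(x)$ contains $N_x\cap\B$.

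(b) Here $0\notin\partial\varphi(x)$. By \eqref{alt}, $\ip{n}{\cdot}$ is constant on $\partial\varphi(x)$ for an open set of vectors $n$. Hence $\partial\varphi(x)$ is a single point $u_0$. If $x\in\partial\X$, then $u_0\notin\B$, since otherwise \eqref{normal} would produce a second subgradient.

For $x\in\X$ we use the cone argument of \cite{FKM,Fi18,BGH}. Suppose that $|u_0|=1$, and let $u$ be paired with $x+t(u_0+\xi)$, where $t>0$ and $|\xi|\le\theta$. Monotonicity of $\partial\varphi$ gives $\ip{u-u_0}{u_0+\xi}\ge0$. As $|u|\le1$,
\[
|u-u_0|^2\le2\ip{u_0-u}{u_0}\le2\theta|u-u_0|.
\]
So a cone of $\PP$-measure $\gtrsim\theta^{d-1}$ is sent into a ball of $\U$-measure $\lesssim\theta^d$. This contradicts \eqref{mass} as $\theta\to0$.

(c) Suppose that $\partial\psi(u)$ contains a point $x\notin K$. There is a nonempty open set of vectors $n$ with $u+n\in\B$ and $\ip{n}{x}>\max_K\ip{n}{\cdot}$. For such an $n$, let $x_0$ maximize $\ip{n}{\cdot}$ over $\partial\psi(u)$; then $x_0\notin K$. If $x_1\in\partial\psi(u)$ is close to $x_0$, their midpoint $\bar x$ is not in $K$, so $q$ is bounded near $\partial\varphi(\bar x)$. The exchanged form of Lemma~\ref{key} gives $\ip{n}{x_1}=\ip{n}{x_0}$. By convexity, $\ip{n}{\cdot}$ is constant on all of $\partial\psi(u)$. Since $n$ ranges over an open set, $\partial\psi(u)$ is a single point.
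\end{proof}

This proposition already contains the homeomorphism. The next lemma serves only to identify its domain in low dimensions.

We will use John's lemma: a bounded open convex set in $\R^d$ lies between an ellipsoid and the concentric $d$-fold dilate of that ellipsoid. It has the following classical consequence. Let $g$ be convex and continuous on the closure of such a set $\Sigma$, with $g=0$ on $\partial\Sigma$ and $\min g=-\delta$. Then
\begin{equation}\label{abp}
\delta^d\le C_d\,\ell_d(\Sigma)\,\ell_d(\partial g(\Sigma)).
\end{equation}
Indeed, both sides are invariant under linear changes of variable, so we may assume that $(\operatorname{diam}\Sigma)^d$ is at most a dimensional multiple of $\ell_d(\Sigma)$. The inequality then holds because $\partial g(\Sigma)$ contains the open ball of radius $\delta/\operatorname{diam}\Sigma$ about the origin.

\begin{Lemma}\label{low}
If $d\le3$, then $K\subset\X$.
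\end{Lemma}

\begin{proof}
Suppose not. After translating $\PP$, we have $0\in K\cap\partial\X$, so $\varphi$ and $\psi$ are nonnegative and vanish at $0$. The open cone generated by $\X$ meets $-N_0$. Otherwise a vector $\nu\neq0$ separating the two cones would belong to $N_0$ and satisfy $\ip{\nu}{-\nu}\ge0$. So there is a unit vector $e\in-N_0$ with $te\in\X$ for small $t>0$.

Write $u=(u',w)$ and $x=(x',\tau)$, with the last coordinate along $e$. By \eqref{normal}, $\psi$ is nondecreasing in $w$ on $\B$. By Proposition~\ref{sub}(a), $\{\psi=0\}=\partial\varphi(0)\subseteq N_0$. Since $te$ is interior to $\X$, it follows that
\begin{equation}\label{zero}
\{\psi=0\}\cap\{w\ge0\}=\{0\},\qquad \varphi(te)=o(t).
\end{equation}
For small $t>0$, set
\[
h=h(t):=\varphi(2te)+t^{d+1},\qquad r:=h/t,\qquad \Sigma:=\{\psi<tw+h\}.
\]
From $\psi\ge\max(0,2tw-h)$ we get $-r<w<2r$ and $\psi<3h$ on $\Sigma$. By \eqref{zero} and lower semicontinuity, $r$ and $s:=\sup_\Sigma|u|$ both tend to $0$ with $t$. In particular, $\Sigma$ is a small open convex neighborhood of $0$.

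Let $A$ be the $(d-1)$-dimensional volume of the projection of $\Sigma$ on $e^\perp$, with $A=1$ if $d=1$. We claim that, along a sequence $t\to0$,
\begin{equation}\label{two}
\int_{2s}^{1/2}\rho^{2-d}\,d\rho\ \lesssim\ \frac{h^d}{A^2}\ \lesssim\ r^{3-d}.
\end{equation}
This is the desired contradiction. For $d=3$ the left side tends to infinity and the right side is $1$. For $d\le2$ the left side has a positive limit and the right side tends to $0$. In proving \eqref{two} we use $p$ only on the compact set $\partial\psi(\frac34\cB)\subseteq\cX$, where it lies almost everywhere between two positive constants.

\smallskip
\emph{The right inequality.} As $\ell_d(\Sigma)\le3rA$, it suffices to show that
\begin{equation}\label{vol}
h^dr^{d-1}\lesssim\ell_d(\Sigma)^2 .
\end{equation}
For $-\varphi(te)<c\le h$, apply \eqref{abp} to $\psi-tw-c$ on $\Sigma_c:=\{\psi<tw+c\}\subseteq\Sigma$. With \eqref{mass}, this gives
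\begin{equation}\label{depth}
(c+\varphi(te))^d\lesssim\ell_d(\Sigma)\,\U(\Sigma_c).
\end{equation}
Since $h(t)\ge t^{d+1}$, there are arbitrarily small $t$ with $h(t)\le2^{d+2}h(t/2)$. For these, $h\lesssim\varphi(te)+t^{d+1}$.

If $\varphi(te)\ge t^{d+1}$, take $c=-\varphi(te)/2$. Then $c+\varphi(te)\gtrsim h$. Also $w\gtrsim r$ on $\Sigma_c$, so $\U(\Sigma_c)\lesssim r^{1-d}\ell_d(\Sigma)$. Now \eqref{depth} gives \eqref{vol}.

Otherwise $h$ is comparable to $t^{d+1}$, and $r$ to $t^d$. Take $c=h$. Centered balls maximize $\U$ among sets of given volume, so $\U(\Sigma)\lesssim\ell_d(\Sigma)^{1/d}$. Now \eqref{depth} gives $\ell_d(\Sigma)\gtrsim t^{d^2}$, which is again \eqref{vol}.

\smallskip
\emph{The left inequality.} This is a weighted form of the tube estimates used for flat sets of convex functions in \cite{Ca93,Mo}. By John's lemma, in suitable orthonormal coordinates on $e^\perp$, the projection of $\Sigma$ contains a box $R=v'+\prod_{i<d}[-2b_i,2b_i]$ with $\prod_i b_i\gtrsim A$. Monotonicity in $w$ gives $0\le\psi\le3h$ on $R\times[-\frac12,-s]$. Let
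\[
E:=\Big(v'+\prod_{i<d}[-b_i,b_i]\Big)\times[-\tfrac12,-2s].
\]
If $x$ is paired with $u\in E$, the subgradient inequality at the points $u\pm b_ie_i$ and $(u',w/2)$ gives $|x_i|\le3h/b_i$ and $0\le\tau|w|\le6h$. Consequently
\[
|\varphi(x)-\ip{v'}{x'}|=|\ip{u'-v'}{x'}+\tau w-\psi(u)|\lesssim h .
\]
Consider a line parallel to $e$ that meets the compact set $\partial\psi(E)$. Since $w<0$ on $E$, the function $\varphi$ decreases between the first and last points of the intersection. By the last display, it decreases by $\lesssim h$. So the integral of $|\partial_\tau\varphi|$ over the intersection is $\lesssim h$. As $|u|\le2|w|$ on $E$, and $\nabla\varphi$ is almost surely the inverse of $\nabla\psi$, we obtain
\[
A\int_{2s}^{1/2}\rho^{2-d}\,d\rho\lesssim\int_E|w|\,d\U=\int_{\partial\psi(E)}|\partial_\tau\varphi|\,d\PP\lesssim h\prod_{i<d}\frac h{b_i}\lesssim\frac{h^d}A .
\]
This proves \eqref{two}.
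\end{proof}

We come to the main result. When $Z=\{0\}$, its parts (i) and (ii) are exactly \cite[Theorem 2.5]{BGH}.

\begin{Theorem}\label{main}
Let $\PP$ have a density $p$ that vanishes outside an open convex set $\X\subseteq\R^d$ and satisfies Assumption A. Put $K:=\partial\psi(0)$ and $Z:=\B\cap\bigcup_{x\in K}N_x$.
\begin{itemize}
\item[(i)] The set $K$ is compact, convex and Lebesgue-null. The maps $\Q$ and $\F$ are mutually inverse homeomorphisms between the open sets $\B\setminus Z$ and $\X\setminus K$.
\item[(ii)] If $p\in\mathcal C^{k,\alpha}_{\rm loc}(\X)$ for an integer $k\ge0$ and some $\alpha\in(0,1)$, these maps are diffeomorphisms of class $\mathcal C^{k+1,\alpha}_{\rm loc}$.
\item[(iii)] We have $Z=\{0\}$ if and only if $K\subset\X$. This is always the case when $d\le3$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) By \eqref{mass}, $\PP(K)=\U(\{0\})=0$. Since $K\subseteq\cX$, $p>0$ on $\X$ and $\ell_d(\partial\X)=0$, the set $K$ is null. Proposition~\ref{sub}(a) gives $Z=\B\cap\partial\varphi(K)$, which is closed in $\B$.

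If $u\in\B\setminus Z$, then $\partial\psi(u)$ misses $K$. By Proposition~\ref{sub}(c) it is a single point, and by (b) this point lies in $\X\setminus K$. Conversely, if $x\in\X\setminus K$, then $u=\nabla\varphi(x)$ exists and lies in $\B$ by (b). By (c), $\partial\psi(u)=\{x\}$, so $u\notin Z$. Thus $\Q$ and $\F$ are mutually inverse bijections. They are continuous because they are gradients of convex functions.

(ii) By (i) and $\Q\sharp\U=\PP$, every compact $E\subset\B\setminus Z$ satisfies
\[
\ell_d(\partial\psi(E))=\int_Ef\,d\ell_d,\qquad f:=\frac q{p\circ\Q}.
\]
In other words, $\psi$ is an Alexandrov solution of $\det\nabla^2\psi=f$ there. It is strictly convex on every ball in $\B\setminus Z$, since its gradient is injective.

As in \cite{Fi18,BGH}, we now invoke the classical interior theory (\cite{Ca90b,Ca91}; see \cite[Corollary 4.21 and Remark 4.44]{Fi17}). It states that a strictly convex Alexandrov solution on a ball, with $f$ between two positive constants, is of class $\mathcal C^{1,\beta}_{\rm loc}$ for some $\beta>0$. If in addition $f\in\mathcal C^{j,\gamma}_{\rm loc}$, with $j\ge0$ and $0<\gamma<1$, the solution is of class $\mathcal C^{j+2,\gamma}_{\rm loc}$.

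The first statement makes $f$ locally H\"older continuous, and the second then gives $\psi\in\mathcal C^2$. Hence $f\in\mathcal C^{0,\alpha}_{\rm loc}$. Applying the second statement with $\gamma=\alpha$ and $j=0,\dots,k$ in turn, we reach $\psi\in\mathcal C^{k+2,\alpha}_{\rm loc}$. Since $\det\nabla^2\psi=f>0$, the inverse function theorem gives the regularity of $\F$.

(iii) This follows from the definition of $Z$ and Lemma~\ref{low}.
\end{proof}

If $Z\ne\{0\}$, a whole radius of $\B$ is paired with one point of $K$. Then $\Q$ cannot be an injective map on $\B\setminus\{0\}$, whatever set is removed from $\X$. So $K\subset\X$ is necessary as well as sufficient for the conclusion of \cite{BGH}. It holds trivially when $\X=\R^d$, which recovers the homeomorphism of \cite{Fi18}. Note also that, by Proposition~\ref{sub}, $\F$ is always defined and continuous on all of $\X$.

\section{Some further results on the median set}

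We close with two complements, neither of which was used above. Both are due to Wang and Li \cite{WL}. The first shows that Lemma~\ref{low} does not extend to any higher dimension. We verify it on an example in closed form, for which we claim no priority.

\begin{Proposition}
For every $d\ge4$ there are a bounded open convex set $\X$ and a real-analytic probability density on $\X$, lying between two positive constants, such that $K$ meets $\partial\X$.
\end{Proposition}

\begin{proof}
Let $e$ be a unit vector, $\tau:=\ip{x}{e}$ and $H:=\{\tau>0\}$. For $b\ge0$ and $a\ge b+1$, the function $|x|^a\tau^{-b}$ is convex on $H$: it is the power $a-b$ of the perspective function $\tau|x/\tau|^{a/(a-b)}$. Take
\[
g(x):=|x|^a\tau^{-b},\qquad a:=2d-2,\quad b:=d-3\ge1 .
\]
Then
\[
|\nabla g|^2=4a\,|x|^{2a-2}\tau^{-2b}+b^2|x|^{2a}\tau^{-2b-2}
\]
is convex as well, and $|\nabla g|\ge b|x|^d$. So $\X:=\{x\in H:|\nabla g(x)|<1\}$ is open, convex and bounded, and $0\in\partial\X$.

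Let $\theta\in[0,\pi/2)$ be the angle between $x$ and $e$, and put $\kappa:=\tan\theta$. Then $g=|x|^{d+1}(\cos\theta)^{-b}$. At $|x|=1$, in an orthonormal frame starting with the radial direction and the direction of increasing $\theta$,
\[
\frac{\nabla g}g=(d+1,\,b\kappa,\,0,\dots,0),\qquad
\frac{\nabla^2g}g=\begin{pmatrix}d(d+1)&db\kappa\\ db\kappa&a+b(b+1)\kappa^2\end{pmatrix}\oplus aI_{d-2}.
\]
The last matrix has determinant $da^{d-1}(d+1+b\kappa^2)>0$. The angle between $\nabla g$ and $e$ is $\theta+\arctan(b\kappa/(d+1))$, which increases from $0$ to $\pi$. By homogeneity and symmetry about the axis $\R e$, the map $\nabla g$ is a diffeomorphism from $\X$ onto $\B\setminus\{-se:0\le s<1\}$. It therefore pushes forward to $\U$ the probability measure $\PP$ on $\X$ with density
\[
p=c_d\,\frac{\det\nabla^2g}{|\nabla g|^{d-1}}
=c_d\,d\,a^{d-1}\,\frac{(d+1)\cos^2\theta+b\sin^2\theta}{\big((d+1)^2\cos^2\theta+b^2\sin^2\theta\big)^{(d-1)/2}} .
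\]
This density is analytic because $\cos^2\theta=\tau^2/|x|^2$. It lies between two positive constants because $b\ge1$.

The convex function $u\mapsto\sup_{x\in\X}(\ip{x}{u}-g(x))$ vanishes at $0$ and has gradient $(\nabla g)^{-1}$ almost everywhere in $\B$. By uniqueness it equals $\psi$ on $\B$. Letting $x=te\to0$ in the supremum shows that $\psi\ge0$. Hence $0\in K\cap\partial\X$.
\end{proof}

In this example $\psi$ vanishes on the radius $\{-se:0\le s<1\}$, so the strict convexity asserted in \cite[Lemma 2.4]{BGH} fails. The second complement shows that the continuity of $\Q$ claimed in \cite{BGH} nevertheless holds in every dimension. We reproduce the argument of \cite[Section 2]{WL}, using Lemma~\ref{incl}.

\begin{Proposition}
Under Assumption A, the set $K$ is a single point $m$. Consequently $Z=N_m\cap\B$, and $\Q$ is defined and continuous on all of $\B$.
\end{Proposition}

\begin{proof}
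Let $M(h):=\PP(\varphi\le h)$ and $G:=\varphi\circ\nabla\psi$, so that $M(h)=\U(G\le h)$. For almost every radius $\rho$ and unit vector $\omega$, we have $G(\rho\omega)/\rho^2=\partial_\rho(\psi(\rho\omega)/\rho)$. As $\psi$ is Lipschitz on $\frac12\B$, the function $G/|u|^2$ is $\U$-integrable there. Since $|u|$ is uniform under $\U$,
\[
\int_{\{|u|<1/2,\ G>h\}}|u|^{-2}\,d\U\ \ge\ \frac1{M(h)}-2 .
\]
Integrating in $h$ gives $\int_0^1dh/M(h)<\infty$.

Suppose that $x_0\pm v\in K$ with $v\ne0$. Then $D(x_0,u)\ge|\ip{v}{u}|$ for all $u$. Let $S:=\{x\in\X:\varphi(x)\le h\}$. Lemma~\ref{incl} for the pair $(x_0,0)$, together with \eqref{mass}, gives for small $h$
\[
M(h)\lesssim\PP\Big(\frac{3x_0+S}4\Big)\le\U\big(|\ip{v}{u}|\le h\big)\lesssim\int_0^1\min(1,h/\rho)\,d\rho\lesssim h\log\frac1h .
\]
This contradicts the integrability of $1/M$, so $K$ is a single point. By Proposition~\ref{sub}(c), $\psi$ is then differentiable throughout $\B$.
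\end{proof}

\end{document}
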